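\documentclass[a4paper,12pt]{article}
\usepackage{parskip,fullpage,amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1 \mid #2 \rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\half}{\tfrac12}
\newcommand{\pP}{\psi_{\mathcal{P}}}
\newcommand{\pD}{\psi_{\mathcal{D}}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Fix}{Fix}
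\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\Id}{Id}

\title{\bfseries\sffamily Unconditional Certificates from Douglas-Rachford
Splitting on the Homogeneous Self-Dual Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Douglas-Rachford algorithm on Banjac's homogeneous self-dual
embedding for the sum of two convex functions. Existing guarantees that it
avoids the zero solution presuppose that the embedding has a solution with
$\tau+\kappa>0$. We prove that in finite dimension no hypothesis is needed: the
limit always encodes a primal-dual solution, an infeasibility certificate, or a
facial reduction certificate. After a normalization that is available for every
problem, we obtain bounds that do not involve the problem data. In dimension $n$
the iterates have norm at least $5^{-(n+1)}$. In any Hilbert space the $k$-th
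iterate has squared norm at least $4^{-k}\binom{2k}{k}$ and relative residual at
most $3/\sqrt{k+1}$. The first bound has the right exponential order, the second
is attained, and the third is optimal up to a constant. For piecewise
linear-quadratic problems in product form, the limit is always a solution or an
infeasibility certificate. The results apply to the iteration behind the SCS
solver.
\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{homogeneous self-dual embedding (HSDE)} replaces a primal-dual pair of
optimization problems by one feasibility problem whose solution set is a cone
\cite{GT56,YTM94,LSZ00}. Two additional scalars, $\tau$ and $\kappa$, indicate
whether a point of this cone describes an optimal solution or proves
infeasibility. The price of homogeneity is that the cone also contains useless
points, among them the origin. An analysis of an algorithm for the embedding
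must therefore say which solution the algorithm finds.

The SCS solver applies the \emph{Douglas-Rachford algorithm (DRA)} to such
embeddings of linear and quadratic cone programs \cite{OCPB16,OD21}. Banjac
\cite{Ban26} used perspective functions to extend both the embedding and the
algorithm to the minimization of $f+g$, where $f$ and $g$ are proper lower
semicontinuous convex functions. These works exclude convergence to zero through
the estimate
\begin{equation}\label{eq:old}
  \norm{w^k}\ \ge\ \ip{w^0}{\bar w}/\norm{\bar w},
\end{equation}
where $w^k$ are the iterates and $\bar w$ is any nonzero fixed point. In
\cite[\S4.5.1]{Ban26} the right-hand side is made positive by imposing a sign
condition on $g$ and assuming that some solution has $\tau+\kappa>0$.

This leaves three questions open. First, \eqref{eq:old} says nothing when no
such solution exists, as can happen under weak infeasibility, a duality gap, or
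an unattained optimal value. Second, the bound depends on an unknown solution
and can be arbitrarily small in a fixed dimension. Third, a nonzero limit may
still fall in the non-conclusive case of \cite[\S3.4]{Ban26}. Estimate
\eqref{eq:old} does not rule this out even for a linear program.

More is known for interior-point methods. Permenter, Friberg, and Andersen
\cite{PFA17} showed that, for linear cone programs, a relative interior solution
of the homogeneous model gives an optimal solution, an infeasibility
certificate, or a certificate for the facial reduction procedure of \cite{BW81}.
They obtain such solutions by following a central path, whereas a limit of DRA
need not lie in the relative interior. The central path recently constructed in
\cite{CSO26} for quadratic cone programs lies on a sphere, and its limit points
are conclusive whenever a conclusive solution exists. Among first-order methods,
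the algorithm of \cite{LT26} stays away from zero when suitably initialized. It
is designed for linear programs, where a solution with $\tau+\kappa>0$ always
exists. Pathological cone programs can also be diagnosed from the divergence of
several non-homogeneous DRA sequences \cite{LRY19}.

In this paper we address all three questions for the algorithm of \cite{Ban26},
keeping its steps and its initial point.
\begin{enumerate}[label=(\roman*)]
\item In finite dimension, for arbitrary $f$ and $g$, the limit is one of the
three kinds of certificate that appear in \cite{PFA17}
(Theorem~\ref{thm:main}). We assume neither strong duality, nor the sign
condition, nor the existence of any particular solution.
\item Under the sign condition, which can always be arranged, the norm of the
iterates and their relative residual obey bounds that are independent of $f$ and
$g$ (Theorems~\ref{thm:norm} and~\ref{thm:rate}).
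\item If $f$ is piecewise linear-quadratic and $g$ is the indicator of a
polyhedral cone, the limit is a solution or an infeasibility certificate
(Theorem~\ref{thm:plq}). Any two piecewise linear-quadratic functions can be
brought to this form.
\end{enumerate}

The proofs rest on the fact that the reflection operator of the embedding
preserves norms, so that it acts as a nonexpansive map of the unit sphere. For
(i) and (iii) we split off the subspace on which it is a linear isometry, in the
manner of the Wold decomposition. Rigidity of nonexpansive maps of spheres is a
classical theme; see the discussion in \cite{BDMR20}. For (ii) we compare the
inner products of the iterates with a random walk. Random walks were used in
\cite{BB96,CSV14} to bound the absolute residual of averaged iterations from
above. Here they bound the norm from below.

The remainder of \S\ref{sec:intro} fixes notation. We recall the embedding in
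\S\ref{sec:prelim} and classify its solutions in \S\ref{sec:types}. The main
results are proved in \S\ref{sec:dra}. We treat piecewise linear-quadratic
problems in \S\ref{sec:plq} and quadratic cone programs in \S\ref{sec:qcp}.
Examples showing that the results are sharp are given in \S\ref{sec:examples}.

\subsection{Notation}

We follow \cite{BC17}. Throughout, $\cH$ is a real Hilbert space and
$\Gamma_0(\cH)$ is the class of proper lower semicontinuous convex functions on
it. For $h\in\Gamma_0(\cH)$, we write $h^*$ for the conjugate and
$\rec h=\sigma_{\dom h^*}$ for the recession function. The \emph{perspective}
$\widetilde h(x,\tau)$ equals $\tau h(x/\tau)$ for $\tau>0$, $(\rec h)(x)$ for
$\tau=0$, and $+\infty$ for $\tau<0$. It is sublinear and lower semicontinuous.

The symbols $\iota_C$, $\sigma_C$, $P_C$, $\ri C$, $C^\ominus$, and
$C^\oplus=-C^\ominus$ stand for the indicator function, support function,
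projection, relative interior, polar cone, and dual cone of a convex set $C$.
The angle $\angle(a,b)\in[0,\pi]$ between nonzero vectors satisfies the triangle
inequality. We set $\cE=\cH\times\R$ and $e=(0,1)\in\cE$.

\section{Preliminaries on the Embedding}\label{sec:prelim}

Let $f,g\in\Gamma_0(\cH)$ and consider the pair
\begin{align}
  &\underset{x\in\cH}{\text{minimize}}\quad f(x)+g(x),
    \tag{$\mathcal P$}\label{eq:P}\\
  &\underset{\nu\in\cH}{\text{maximize}}\quad -f^*(\nu)-g^*(-\nu).
    \tag{$\mathcal D$}\label{eq:D}
\end{align}
Put $F(x,\nu)=f(x)+f^*(\nu)$ and $G(x,\nu)=g(x)+g^*(-\nu)$. A
\emph{primal-dual solution} is a pair at which $F+G=0$. We group the variables
of the embedding as $\zeta=(u,v)\in\cE\times\cE$, where $u=(x,\tau)$ and
$v=(\nu,\kappa)$. The HSDE of \cite{Ban26} asks for a point of
$\cS=\cF\cap\cG$, where
\[
  \cF=\{\zeta\mid \widetilde F(x,\nu,\tau)\le-\kappa\},\qquad
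  \cG=\{\zeta\mid \widetilde G(x,\nu,\tau)\le\kappa\}.
\]
Its self-duality takes the following form.

\begin{proposition}[{\cite[\S3.1, \S3.5]{Ban26}}]\label{prop:polar}
The sets $\cF$ and $\cG$ are closed convex cones, and
\[
  \cF^\ominus=\{(v,u)\mid(u,v)\in\cF\},\qquad
  \cG^\ominus=\{(-v,-u)\mid(u,v)\in\cG\}.
\]
\end{proposition}

In terms of the bilinear form $[\zeta,\zeta']=\ip{u}{v'}+\ip{v}{u'}$, this gives
\begin{equation}\label{eq:form}
  [\zeta,\zeta']\le0\quad\text{for }\zeta,\zeta'\in\cF,\qquad
  [\zeta,\zeta']\ge0\quad\text{for }\zeta,\zeta'\in\cG.
\end{equation}

We recall a consequence from \cite[\S4.1]{Ban26}. The isometry
$(u,v)\mapsto(v,u)$ fixes $(w,w)$ and carries $\cF$ onto its polar. By Moreau's
decomposition, $P_\cF(w,w)$ is thus the unique $(u,v)\in\cF$ with $u+v=w$ and
$\ip uv=0$. In the same way, $P_\cG(w,-w)$ is the unique
$(\tilde u,\tilde v)\in\cG$ with $\tilde u-\tilde v=w$ and
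$\ip{\tilde u}{\tilde v}=0$. Using these pairs, we define
\[
  R_fw=u-v,\qquad R_gw=\tilde u+\tilde v,\qquad R=R_g\circ R_f.
\]
We call a map $S\colon\cE\to\cE$ \emph{spherical} if it is positively
homogeneous and
\begin{equation}\label{eq:sph}
  \norm{Sw}=\norm w,\qquad \ip{Sw}{Sw'}\ge\ip{w}{w'}
  \qquad\text{for all }w,w'\in\cE.
\end{equation}
Given the first condition in \eqref{eq:sph}, the second says that $S$ is
nonexpansive or, equivalently, that it does not increase angles.

\begin{lemma}\label{lem:R}
The maps $R_f$, $R_g$, and $R$ are spherical, and for all $w\in\cE$,
\begin{equation}\label{eq:tau}
  \ip{w+R_fw}{e}\ge0,\qquad \ip{w+R_gw}{e}\ge0.
\end{equation}
Moreover, $(u,v)\mapsto u+v$ is a bijection from $\cS$ onto $\Fix R$.
\end{lemma}

\begin{proof}
Projections onto cones are positively homogeneous, and norms are preserved
because $u\perp v$ and $\tilde u\perp\tilde v$. If $\zeta,\zeta'\in\cF$ and
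$\tilde\zeta,\tilde\zeta'\in\cG$ are the pairs associated with $w,w'$, then
\begin{equation}\label{eq:gain}
  \ip{R_fw}{R_fw'}-\ip{w}{w'}=-2[\zeta,\zeta'],\qquad
  \ip{R_gw}{R_gw'}-\ip{w}{w'}=2[\tilde\zeta,\tilde\zeta'].
\end{equation}
Both quantities are nonnegative by \eqref{eq:form}. The left-hand sides in
\eqref{eq:tau} equal $2\tau$ and $2\tilde\tau$, which are nonnegative on $\cF$
and $\cG$.

If $(u,v)\in\cS$, then \eqref{eq:form} gives $\ip uv=0$, so $R_f(u+v)=u-v$ and
$R_g(u-v)=u+v$. Conversely, if $Rw=w$, the two pairs used to evaluate $Rw$
satisfy $\tilde u\pm\tilde v=u\pm v$. Hence they coincide and lie in $\cS$.
\end{proof}

\section{Solutions of the Embedding}\label{sec:types}

Define the sublinear functions
\[
  \pP(\nu)=\sigma_{\dom f}(\nu)+\sigma_{\dom g}(-\nu),\qquad
  \pD(x)=\sigma_{\dom f^*}(x)+\sigma_{\dom g^*}(x),
\]
so that $(\widetilde F+\widetilde G)(x,\nu,0)=\pP(\nu)+\pD(x)$. We distinguish
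three types of solution $\zeta\in\cS$:
\begin{center}
\begin{tabular}{l|l}
type & condition\\ \hline
optimality & $\tau>0$\\
infeasibility & $\tau=0$ and $\min\{\pP(\nu),\pD(x)\}<0$\\
reduction & $\tau=0$, $\ \pP(\nu)=\pD(x)=0$, and $\max\{\pP(-\nu),\pD(-x)\}>0$
\end{tabular}
\end{center}

The first two types are those of \cite[\S3]{Ban26}. In the first,
$(x/\tau,\nu/\tau)$ is a primal-dual solution. In the second, $\nu$ strongly
separates $\dom f$ from $\dom g$, or $x$ strongly separates $\dom f^*$ from
$-\dom g^*$.

To interpret the third type, let $\dim\cH<\infty$ and $\pP(\nu)=0<\pP(-\nu)$.
The hyperplane $\{z\mid\ip z\nu=\sigma_{\dom f}(\nu)\}$ then separates $\dom f$
from $\dom g$ and does not contain both sets. This proves that
$\ri\dom f\cap\ri\dom g=\emptyset$ \cite[Thm.~11.3]{Roc70}. Restricting both
functions to the hyperplane leaves $f+g$ unchanged and lowers the dimension of
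the affine hull of $\dom f\cup\dom g$. This is a step of facial reduction for
\eqref{eq:P}. When $\pD(x)=0<\pD(-x)$, the same holds for \eqref{eq:D}.

\begin{proposition}\label{prop:types}
If $\zeta\in\cS$ and $-\zeta\notin\cS$, then $\zeta$ has one of the three types.
\end{proposition}

\begin{proof}
Suppose that $\zeta\in\cS$ has none of them. Then $\tau=0$, and $\pP(\nu)$ and
$\pD(x)$ are nonnegative with a nonpositive sum. Both therefore vanish, and so
$\pP(-\nu)\le0$ and $\pD(-x)\le0$. With $\xi=(x,\nu,0)$, we obtain
$\widetilde F(-\xi)+\widetilde G(-\xi)\le0$. On the other hand, sublinearity
gives
\[
  \widetilde F(-\xi)\ge-\widetilde F(\xi)\ge\kappa,\qquad
  \widetilde G(-\xi)\ge-\widetilde G(\xi)\ge-\kappa.
\]
All these inequalities must be equalities, which means that $-\zeta\in\cS$.
\end{proof}

\section{Douglas-Rachford Algorithm}\label{sec:dra}

With its standard initial point, and with iterations counted from zero,
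\cite[Alg.~1]{Ban26} sets $w^0=e$ and repeats
\begin{equation}\label{eq:dra}
\begin{aligned}
  \zeta^k=(u^k,v^k)&\gets P_\cF(w^k,w^k)\\
  \tilde\zeta^k=(\tilde u^k,\tilde v^k)&\gets P_\cG(2u^k-w^k,\,w^k-2u^k)\\
  w^{k+1}&\gets w^k+\tilde u^k-u^k.
\end{aligned}
\end{equation}
Equivalently, $w^{k+1}=\half(w^k+Rw^k)$. More generally, an \emph{orbit} of a
spherical map $S$ is a sequence with $z^{k+1}=\half(z^k+Sz^k)$. Since $S$
preserves norms, every orbit satisfies
\begin{equation}\label{eq:orth}
  \ip{z^{k+1}}{z^k}=\norm{z^{k+1}}^2.
\end{equation}

\subsection{Orbits that converge to zero}

\begin{lemma}\label{lem:angle}
Let $(z^k)$ be an orbit of a spherical map $S$ with $z^1\ne0$. Then no $z^k$
vanishes, the angles $\alpha_k=\angle(z^k,z^{k+1})$ form a nonincreasing
sequence in $[0,\pi/2[$, and
\[
  \norm{z^{k+1}}=\norm{z^k}\cos\alpha_k,\qquad
  \norm{z^{k+1}-z^k}=\norm{z^k}\sin\alpha_k.
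\]
\end{lemma}

\begin{proof}
Suppose that $z^{k+1}\ne0$. Then \eqref{eq:orth} gives the two identities and
$\alpha_k<\pi/2$. The vectors $z^k$ and $Sz^k$ have equal length, so their
midpoint $z^{k+1}$ bisects the angle between them. Hence
\[
  \angle(z^{k+1},Sz^{k+1})\le\angle(z^{k+1},Sz^k)+\angle(Sz^k,Sz^{k+1})
  \le2\alpha_k<\pi.
\]
It follows that $z^{k+2}\neq0$ and $\alpha_{k+1}\le\alpha_k$.
\end{proof}

We say that a subspace $V$ is \emph{rigid} for $S$ if the restriction of $S$ to
$V$ is linear and maps $V$ onto itself. The next result shows that, after its
first step, an orbit can approach zero only inside such a subspace.

\begin{proposition}\label{prop:rigid}
Let $\dim\cE<\infty$, and let $(z^k)$ be an orbit of a spherical map $S$ with
$z^k\to0$. Then $z^1$ lies in a rigid subspace.
\end{proposition}

\begin{proof}
The subspace $\{0\}$ is rigid. Let $V$ be a rigid subspace of largest dimension.
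By Lemma~\ref{lem:split},
\begin{equation}\label{eq:wold}
  S(b+a)=Sb+Sa\quad\text{and}\quad Sb\in V^\perp
  \qquad\text{for }a\in V,\ b\in V^\perp.
\end{equation}
Thus $b^k=P_{V^\perp}z^k$ is also an orbit tending to zero. We must show that
$b^1=0$.

Suppose not. By Lemma~\ref{lem:angle}, the angles $\alpha_k$ of this orbit
converge to some $\alpha\in[0,\pi/2[$, and the unit vectors
$\hat b^k=b^k/\norm{b^k}$ satisfy
\[
  S\hat b^k=2\cos(\alpha_k)\,\hat b^{k+1}-\hat b^k.
\]
Choose a convergent subsequence $(\hat b^{k_i})$. By this identity and the
continuity of $S$, the limit $q_j=\lim_i\hat b^{k_i+j}$ exists for every
$j\ge0$. These limits are unit vectors in $V^\perp$ and, with $c=\cos\alpha>0$,
\begin{equation}\label{eq:q}
  Sq_j=2cq_{j+1}-q_j,\qquad \ip{q_j}{q_{j+1}}=c.
\end{equation}

\emph{Case $\alpha=0$.} Here $Sq_0=q_0$, so $\ip{b^k}{q_0}$ is nondecreasing in
$k$ by \eqref{eq:sph}. It is positive at $k=k_i$ for large $i$, which
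contradicts $b^k\to0$.

\emph{Case $\alpha>0$.} From \eqref{eq:sph} and \eqref{eq:q} we get
\[
  c\le\ip{Sq_j}{Sq_{j+1}}=4c^3-c-2c\ip{q_j}{q_{j+2}},
\]
that is, $\ip{q_j}{q_{j+2}}\le2c^2-1$. Consequently,
\[
  \norm{q_j-2cq_{j+1}+q_{j+2}}^2=2\big(\ip{q_j}{q_{j+2}}+1-2c^2\big)\le0.
\]
Hence $Sq_j=q_{j+2}$, and $q_j=\cos(j\alpha)q_0+\sin(j\alpha)q'$ for a unit
vector $q'\perp q_0$. Let $\Pi\subseteq V^\perp$ be the plane spanned by $q_0$
and $q'$, and let $U$ be the rotation of $\Pi$ with $Uq_j=q_{j+2}$. For
$w\in\Pi$ and all $j\ge0$,
\[
  \ip{Sw-Uw}{q_{j+2}}=\ip{Sw}{Sq_j}-\ip{w}{q_j}\ge0.
\]
As $0<\alpha<\pi/2$, the convex cone generated by the vectors $q_{j+2}$ is all
of $\Pi$. Therefore $Sw-Uw\perp\Pi$, and $\norm{Sw}=\norm{Uw}$ forces $Sw=Uw$.
By \eqref{eq:wold}, the subspace $V\oplus\Pi$ is rigid, contrary to the choice
of $V$.
\end{proof}

\subsection{Convergence to a certificate}

\begin{theorem}\label{thm:main}
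Let $\dim\cH<\infty$ and let $f,g\in\Gamma_0(\cH)$ be arbitrary. Then $\zeta^k$
and $\tilde\zeta^k$ in \eqref{eq:dra} converge to a point $\zeta^\star\in\cS$
with $-\zeta^\star\notin\cS$. In particular, $\zeta^\star$ is nonzero and is of
optimality, infeasibility, or reduction type.
\end{theorem}

\begin{proof}
The map $R$ is nonexpansive and fixes zero, so $w^k$ converges to some
$w^\star\in\Fix R$ by the Krasnosel'ski\u{\i}-Mann theorem \cite[\S5.2]{BC17}.
By continuity and Lemma~\ref{lem:R}, $\zeta^k$ and $\tilde\zeta^k$ converge to
the solution $\zeta^\star=(u^\star,v^\star)$ with $u^\star+v^\star=w^\star$.

Suppose that $-\zeta^\star\in\cS$. Then both $w^\star$ and $-w^\star$ are fixed
by $R$. Lemma~\ref{lem:split} shows that $z^k=w^k-w^\star$ is an orbit of $R$
and that $\ip{z^k}{w^\star}$ does not depend on $k$. Since $z^k\to0$, we have
$\ip{z^1}{w^\star}=0$. By Proposition~\ref{prop:rigid}, there is a rigid
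subspace $V$ that contains $z^1$, and hence every $z^k$ with $k\ge1$.

Let $z\in V$. Then $R(-z)=-Rz$, and
\[
  \ip{R_fz}{R_f(-z)}\le\ip{Rz}{R(-z)}=-\norm z^2
\]
shows that also $R_f(-z)=-R_fz$. Applying the first inequality of \eqref{eq:tau}
at $\pm z$ and the second at $\pm R_fz$, we obtain
\[
  \ip{z+R_fz}{e}=0=\ip{R_fz+Rz}{e}.
\]
Thus $\ip{Rz}{e}=\ip ze$ on $V$. The sequence $\ip{z^k}{e}$ is therefore
constant for $k\ge1$, and so $\ip{z^1}{e}=0$. Now \eqref{eq:orth} yields
\[
  \norm{z^1}^2=\ip{z^1}{z^0}=\ip{z^1}{e-w^\star}=0.
\]

This means that $\tilde u^0+\tilde v^0=Re=2w^\star-e$. The point
$(u',v')=\tilde\zeta^0-2\zeta^\star$ belongs to the convex cone $\cG$ and
satisfies $u'+v'=-e$. On $\cG$ we have $\ip{u'}{e}\ge0$ and, by \eqref{eq:form},
$\ip{u'}{v'}\ge0$. Hence
\[
  0\le\ip{u'}{e}=-\norm{u'}^2-\ip{u'}{v'}\le-\norm{u'}^2,
\]
and $(u',v')=(0,-e)$. Membership of this point in $\cG$ reads
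$0=\widetilde G(0,0,0)\le-1$, which is false. Therefore $-\zeta^\star\notin\cS$,
and Proposition~\ref{prop:types} completes the proof.
\end{proof}

For example, if $\ri\dom f$ meets $\ri\dom g$ and $\ri\dom f^*$ meets
$-\ri\dom g^*$, then only the optimality type is possible. The algorithm then
finds a primal-dual solution, whether or not the sign condition of \cite{Ban26}
holds.

\subsection{Bounding the norm of the iterates}

For quantitative results we assume that
\begin{equation}\label{eq:C}
  0\in\partial g(0).\tag{C}
\end{equation}
Since $\inf G=-g(0)-g^*(0)$, this is equivalent to the sign condition
$\widetilde G\ge0$ of \cite[\S4.5.1]{Ban26}. It holds when $g$ is the indicator
of a closed convex cone. It can be enforced for any problem by computing
$x_0=\prox_g(0)$ and passing to the functions
\[
  x\mapsto f(x+x_0)-\ip{x_0}{x},\qquad x\mapsto g(x+x_0)+\ip{x_0}{x},
\]
whose sum is a translate of $f+g$. Under \eqref{eq:C}, both $\tau$ and $\kappa$
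are nonnegative on $\cG$, and thus
\begin{equation}\label{eq:hemi}
  \ip{Rw}{e}\ge0\qquad\text{for all }w\in\cE.
\end{equation}

Set $w^k=0$ for $k<0$, and let $\gamma(j,k)=\ip{w^j}{w^k}$.

\begin{lemma}\label{lem:gram}
Under \eqref{eq:C}, for all integers $j$ and $k$,
\begin{equation}\label{eq:super}
  \gamma(j,k)\ \ge\ \half\gamma(j-1,k)+\half\gamma(j,k-1)\ \ge\ 0.
\end{equation}
Consequently, for all integers $k,t\ge0$,
\begin{equation}\label{eq:walk}
  \norm{w^{k+t}}^2\ \ge\ \sum_{i=-t}^{t}4^{-t}\binom{2t}{t+i}\,\gamma(k-i,k+i).
\end{equation}
\end{lemma}

\begin{proof}
For $j,k\ge1$, the first inequality is a rearrangement of
\[
  \ip{2w^j-w^{j-1}}{2w^k-w^{k-1}}=\ip{Rw^{j-1}}{Rw^{k-1}}
  \ge\ip{w^{j-1}}{w^{k-1}}.
\]
For $j=0<k$ it states that $\ip{e}{Rw^{k-1}}\ge0$, which is \eqref{eq:hemi}, and
the case $k=0<j$ is symmetric. For $j=k=0$ it reads $1\ge0$. If an index is
negative, both sides vanish. Nonnegativity follows by induction on $j+k$.
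Applying \eqref{eq:super} $2t$ times, starting from $\gamma(k+t,k+t)$, gives
\eqref{eq:walk}.
\end{proof}

\begin{theorem}\label{thm:norm}
Under \eqref{eq:C}, the following bounds hold for every $k\ge0$:
\begin{enumerate}[label=(\roman*)]
\item $\norm{w^k}^2\ge4^{-k}\binom{2k}{k}$;
\item $\norm{w^k}\ge5^{-(n+1)}$ if $\dim\cH=n<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is the case $k=0$ of \eqref{eq:walk}. For (ii), consider the Abel means
\[
  y_\lambda=(1-\lambda)\sum_{j\ge0}\lambda^jw^j,\qquad\lambda\in[0,1[.
\]
They depend continuously on $\lambda$, and $y_0=e$. We claim that
\begin{equation}\label{eq:abel}
  0\le\ip{y_\lambda}{y_\mu}\le2\norm{y_\lambda}^2
  \qquad\text{for }0\le\mu\le\lambda<1.
\end{equation}
The first inequality holds because $\gamma\ge0$. For the second, let
$c_k=\ip{y_\lambda}{w^k}\ge0$. Multiplying \eqref{eq:super} by
$(1-\lambda)\lambda^j$ and summing over $j\ge0$ gives
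$2c_k\ge\lambda c_k+c_{k-1}$, that is, $c_{k-1}-c_k\le(1-\lambda)c_k$. Summation
by parts gives $\ip{y_\lambda}{y_\mu}=c_0-\sum_{k\ge1}\mu^k(c_{k-1}-c_k)$.
Subtracting the same formula with $\mu=\lambda$, we get
\[
  \ip{y_\lambda}{y_\mu}-\norm{y_\lambda}^2
  =\sum_{k\ge1}(\lambda^k-\mu^k)(c_{k-1}-c_k)
  \le(1-\lambda)\sum_{k\ge1}\lambda^kc_k\le\norm{y_\lambda}^2,
\]
which proves \eqref{eq:abel}.

The norms $\norm{w^k}$ are nonincreasing. If (ii) fails, then
$\limsup_{\lambda\to1}\norm{y_\lambda}\le\lim_k\norm{w^k}<5^{-(n+1)}$. By
continuity, there are $0=\lambda_0<\dots<\lambda_{n+1}<1$ with
$\norm{y_{\lambda_i}}=5^{-i}$. By \eqref{eq:abel}, the unit vectors
$\hat y_i=5^iy_{\lambda_i}$ satisfy
\[
  0\le\ip{\hat y_i}{\hat y_j}\le2\cdot5^{-|i-j|}\qquad(i\ne j).
\]
In each row of their Gram matrix, the off-diagonal entries sum to less than
$4\sum_{l\ge1}5^{-l}=1$. The matrix is strictly diagonally dominant, so these
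$n+2$ vectors are linearly independent. This is impossible, since $\dim\cE=n+1$.
\end{proof}

\subsection{Termination}

The first stopping rule suggested in \cite[\S4.6]{Ban26} compares the distance
between $\zeta^k\in\cF$ and $\tilde\zeta^k\in\cG$ with their size. Combining the
usual bound on the absolute residual with \eqref{eq:old} gives an iteration
count that depends on an unknown solution, and no count at all in the
pathological cases. We now show that one count is valid for all problems.

\begin{theorem}\label{thm:rate}
Under \eqref{eq:C}, in any Hilbert space and for every $k\ge0$,
\[
  \frac{\norm{w^{k+1}-w^k}}{\norm{w^k}}\le\frac{3}{\sqrt{k+1}}.
\]
Hence $\norm{\zeta^k-\tilde\zeta^k}\le\varepsilon\norm{\zeta^k}$ whenever
$k+1\ge18/\varepsilon^2$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:norm}(i), $\norm{w^1}^2\ge\half$. Lemma~\ref{lem:angle} then
shows that the relative residual $\rho_k=\sin\alpha_k$ is nonincreasing, with
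$\alpha_k\le\pi/4$. In particular, $\rho_k^2\le\half$ and
$\alpha_k\le\frac{\pi}{2\sqrt2}\rho_k$.

We prove by induction that $\rho_{N-1}^2\le9/N$. This is clear for $N\le18$. For
$N\ge19$, let
\[
  k=\lfloor N/2\rfloor,\qquad t=N-k,\qquad
  M=\lfloor\sqrt N\rfloor,\qquad m=\lfloor M/12\rfloor.
\]
Since $N/3\le k-m+1<N$, the induction hypothesis gives
\[
  \alpha_{k-m}\le\frac{\pi}{2\sqrt2}\sqrt{27/N}\le 6/\sqrt N.
\]
For $|i|\le m$ we thus have $\angle(w^{k-i},w^{k+i})\le2m\alpha_{k-m}\le1$. We
also have $\norm{w^{k-i}}\norm{w^{k+i}}\ge\norm{w^k}^2$, because the ratios
$\norm{w^{j+1}}/\norm{w^j}=\cos\alpha_j$ are nondecreasing. As $\cos1>\half$, it
follows that
\begin{equation}\label{eq:near}
  \gamma(k-i,k+i)\ge\half\norm{w^k}^2\qquad(|i|\le m).
\end{equation}

The weights in \eqref{eq:walk} are the distribution of a centered binomial
random variable $X$ with variance $t/2\le(N+1)/4\le(M+1)^2/4$. Chebyshev's
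inequality gives $\Pr(|X|\le M)\ge3/4$. The probabilities $\Pr(X=i)$ are
nonincreasing in $|i|$, and $M\le12m+11$. Hence
\[
  \Pr(|X|\le m)\ge\frac{2m+1}{2M+1}\cdot\frac34\ge\frac1{23}\cdot\frac34.
\]
Using this, \eqref{eq:near}, and $\gamma\ge0$ in \eqref{eq:walk}, we obtain
\[
  \frac{3}{184}\le\frac{\norm{w^N}^2}{\norm{w^k}^2}
  =\prod_{j=k}^{N-1}(1-\rho_j^2)\le\exp(-t\rho_{N-1}^2).
\]
Since $t\ge N/2$, we conclude that $\rho_{N-1}^2\le(2/N)\ln(184/3)<9/N$.

The last assertion follows from $\norm{\zeta^k}=\norm{w^k}$ and
$\tilde u^k-u^k=\tilde v^k-v^k=w^{k+1}-w^k$.
\end{proof}

The residual in Theorem~\ref{thm:rate} is that of the embedding. Converting it
into an error for \eqref{eq:P}-\eqref{eq:D} still involves division by $\tau^k$,
which depends on the problem.

\begin{remark}
Proposition~\ref{prop:polar} needs only the identities
$F^*(\nu,x)=F(x,\nu)$ and $G^*(-\nu,-x)=G(x,\nu)$. Every maximally monotone
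operator $A$ has a representing function $\Phi_A$ with
$\Phi_A^*(\nu,x)=\Phi_A(x,\nu)\ge\ip x\nu$, where equality holds exactly on the
graph of $A$ \cite{BW09}. Taking $F=\Phi_A$ and $G(x,\nu)=\Phi_B(x,-\nu)$ gives
an embedding of the inclusion $0\in Ax+Bx$. The conclusion
$-\zeta^\star\notin\cS$ of Theorem~\ref{thm:main} holds for it with the same
proof. So do Theorems~\ref{thm:norm} and~\ref{thm:rate} when $0\in B0$, since
then $\inf G=-G(0,0)=0$.
\end{remark}

\section{Piecewise Linear-Quadratic Optimization}\label{sec:plq}

A function on a Euclidean space is \emph{piecewise linear-quadratic (PLQ)} if
its domain is a finite union of polyhedra, on each of which it is a polynomial
of degree at most two. The conjugate of a proper convex PLQ function is again
PLQ \cite[Thm.~11.14]{RW98}. For this class, a second application of
Proposition~\ref{prop:rigid} excludes the reduction type.

\begin{theorem}\label{thm:plq}
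Let $\dim\cH<\infty$, let $f\in\Gamma_0(\cH)$ be PLQ, and let $g=\iota_\cK$ for
a polyhedral cone $\cK$. Then the limit of \eqref{eq:dra} is of optimality type
if a primal-dual solution exists, and of infeasibility type otherwise.
\end{theorem}

\begin{proof}
An infeasibility certificate and a primal-dual solution cannot both exist. By
Theorem~\ref{thm:main}, it is therefore enough to show that $\zeta^\star$ is not
of reduction type.

Suppose that it is. Then $\tau^\star=0$, and $\widetilde F+\widetilde G$
vanishes at $(x^\star,\nu^\star,0)$. Since $\widetilde G$ takes only the values
$0$ and $+\infty$, both terms vanish and $\kappa^\star=0$. In particular,
$\ip{w^\star}{e}=0$.

Let $w$ be close to $w^\star$. The pairs $\zeta\in\cF$ and $\tilde\zeta\in\cG$
used to evaluate $Rw$ are then close to $\zeta^\star$. Lemma~\ref{lem:local},
applied to $F$ and to $G$, gives $2\zeta-\zeta^\star\in\cF$ and
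$2\tilde\zeta-\zeta^\star\in\cG$. As $[\zeta,\zeta]=0$, we obtain from
\eqref{eq:form} that
\[
  [\zeta,\zeta^\star]\le0\qquad\text{and}\qquad
  -[\zeta,\zeta^\star]=[\zeta,2\zeta-\zeta^\star]\le0.
\]
Thus $[\zeta,\zeta^\star]=0$, and likewise $[\tilde\zeta,\zeta^\star]=0$. By
\eqref{eq:gain}, $\ip{Rw}{w^\star}=\ip{w}{w^\star}$. Therefore
\[
  \norm{Rw-w^\star}=\norm{w-w^\star}
\]
for all $w$ in a ball centered at $w^\star$.

A nonexpansive map of a Euclidean space that preserves the distance between two
points is affine on the segment joining them. Hence
\[
  Sz=t^{-1}\big(R(w^\star+tz)-w^\star\big)
\]
has the same value for all sufficiently small $t>0$. The map $S$ so defined is
positively homogeneous, norm-preserving, and nonexpansive, so it is spherical.
By \eqref{eq:hemi} and $\ip{w^\star}{e}=0$, we have $\ip{Sz}{e}\ge0$ for all
$z$. A rigid subspace for $S$ is contained in the range of $S$, and is thus
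orthogonal to $e$.

For large $k_0$, the sequence $(w^k-w^\star)_{k\ge k_0}$ is an orbit of $S$ that
tends to zero. Proposition~\ref{prop:rigid} now gives $\ip{w^{k_0+1}}{e}=0$.
However, \eqref{eq:hemi} implies $\ip{w^{k+1}}{e}\ge\half\ip{w^k}{e}$, so that
$\ip{w^k}{e}\ge2^{-k}$ for all $k$. This is a contradiction.
\end{proof}

The theorem fails if $\cK$ is replaced by a box, as we show in
\S\ref{sec:ex:box}. The remedy is the product space formulation of \cite{Pie84}.

\begin{corollary}\label{cor:lift}
Let $\dim\cH<\infty$ and let $f,g\in\Gamma_0(\cH)$ be PLQ. Apply \eqref{eq:dra}
on $\cH\times\cH$ to the function $(x_1,x_2)\mapsto f(x_1)+g(x_2)$ and the
indicator of $\{(x_1,x_2)\mid x_1=x_2\}$. The limit yields a primal-dual
solution of \eqref{eq:P}-\eqref{eq:D} if one exists, and an infeasibility
certificate otherwise.
\end{corollary}

\begin{proof}
In any solution of the new embedding, the primal and dual variables have the
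form $(x,x)$ and $(\nu,-\nu)$. At such points, the duality gap and the functions
$\pP$, $\pD$ of the new problem equal those of \eqref{eq:P}-\eqref{eq:D} at
$(x,\nu)$. The claim follows from Theorem~\ref{thm:plq}.
\end{proof}

This covers the problems with a quadratic and weighted $\ell_1$ objective and
box constraints considered in \cite[\S6]{Ban26}.

\section{Quadratic Cone Programming}\label{sec:qcp}

Let $P$ be a symmetric positive semidefinite matrix and $\cK\subseteq\R^m$ a
nonempty closed convex cone. The problem
\[
  \underset{x\in\R^n,\ z\in\R^m}{\text{minimize}}\quad\half x^TPx+c^Tx
  \qquad\text{subject to}\quad Ax+z=b,\quad z\in\cK
\]
has the form \eqref{eq:P}, where $f$ consists of the objective and the equality
constraint, and $g=\iota_{\R^n\times\cK}$. It is shown in \cite[\S5]{Ban26} that
\eqref{eq:dra} then coincides with the SCS iteration \cite[Alg.~5.1]{OD21}. We
refer to this basic iteration, without the relaxation, rescaling, and
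acceleration used in the software.

\begin{corollary}
For any data $(P,A,b,c,\cK)$, the SCS iteration started from $(0,0,1)$ converges
to a point that yields a primal-dual solution or one of the following:
\begin{enumerate}[label=(\alph*)]
\item $y\in\cK^\oplus$ with $A^Ty=0$ and $b^Ty<0$;
\item $x$ with $Px=0$, $-Ax\in\cK$, and $c^Tx<0$;
\item $y\in\cK^\oplus\setminus\cK^\perp$ with $A^Ty=0$ and $b^Ty=0$;
\item $x$ with $Px=0$, $-Ax\in\cK\setminus(-\cK)$, and $c^Tx=0$.
\end{enumerate}
If $\cK$ is polyhedral, it yields a primal-dual solution, (a), or (b). In all
cases, Theorems~\ref{thm:norm} and~\ref{thm:rate} hold with $\dim\cH=n+m$.
\end{corollary}

\begin{proof}
Condition \eqref{eq:C} holds. By the formulas for recession functions in
\cite[App.~A]{Ban26}, $\pP$ is finite exactly at the points $(0,y)$ with
$A^Ty=0$ and $y\in\cK^\oplus$, where it equals $b^Ty$. Similarly, $\pD$ is
finite exactly at the points $(x,-Ax)$ with $Px=0$ and $-Ax\in\cK$, where it
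equals $c^Tx$. The infeasibility type thus gives (a) or (b), and the reduction
type gives (c) or (d). Now apply Theorems~\ref{thm:main} and~\ref{thm:plq}.
\end{proof}

For $P=0$, the vectors in (c) and (d) are the facial reduction certificates used
in \cite{PFA17}. The relative interior solutions of that paper produce them only
when no primal-dual solution and no infeasibility certificate exists. We do not
claim this additional property for DRA with a non-polyhedral cone.

\section{Examples}\label{sec:examples}

In all examples, $f=\iota_C$ and $g=\iota_D$ for closed convex sets with
$0\in D$, so \eqref{eq:C} holds. Let $\widehat C$ and $\widehat D$ be the closed
cones generated by $C\times\{1\}$ and $D\times\{1\}$. Then
$\cF=\widehat C\times\widehat C^\ominus$ and
$\cG=\widehat D\times\widehat D^\oplus$, and hence
\[
  R_f=2P_{\widehat C}-\Id,\qquad R_g=2P_{\widehat D}-\Id.
\]
In the first two examples, $C=\{x\mid(x,1)\in L_f\}$ and
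$D=\{x\mid(x,1)\in L_g\}$, where $L_f\not\subseteq e^\perp$ and $L_g\ni e$ are
closed subspaces of $\cE$. In this case $P_{\widehat C}w=P_{L_f}w$ whenever
$\ip{P_{L_f}w}{e}\ge0$, and $P_{\widehat D}w=P_{L_g}w$ whenever $\ip we\ge0$.

\subsection{Dependence on the iteration count}

Let $\cH=\ell^2$, and give $\cE$ the orthonormal basis $e_0=e,e_1,e_2,\dots$.
Take
\[
  L_f=\{w\mid w_0=w_1,\ w_2=w_3,\ \dots\},\qquad
  L_g=\{w\mid w_1=w_2,\ w_3=w_4,\ \dots\}.
\]
On vectors with nonnegative entries, $R_f$ and $R_g$ exchange the paired
coordinates. On such vectors $R$ is therefore a permutation of coordinates that
sends $e_{2i}$ to $e_{2i+2}$. It follows that
$w^k=2^{-k}\sum_{i=0}^k\binom ki e_{2i}$, and
\[
  \norm{w^k}^2=4^{-k}\binom{2k}{k},\qquad
  \frac{\norm{w^{k+1}-w^k}}{\norm{w^k}}=\frac{1}{\sqrt{2(k+1)}}.
\]
Thus Theorem~\ref{thm:norm}(i) holds with equality for every $k$, and
Theorem~\ref{thm:rate} is optimal up to a factor of $3\sqrt2$. Keeping only the
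coordinates $0,\dots,2K$ gives a finite-dimensional problem with the same
iterates up to $w^K$. Since $w^k\to0$ in the untruncated example,
Theorem~\ref{thm:main} does not extend to infinite dimension.

\subsection{Dependence on the dimension}

Let $n=2m$. Set $\mu_0=(2/3)^m$ and $\mu_l=\frac13(2/3)^{l-1}$ for $1\le l\le m$.
These weights sum to one and satisfy $\mu_0+\sum_{j>l}\mu_j=2\mu_l$ for $l\ge1$.
Choose an orthonormal basis $a_0,\dots,a_m,b_1,\dots,b_m$ of $\cE$ in which
$e=\sum_{l=0}^m\sqrt{\mu_l}\,a_l$. For angles $\theta_l\in\,]0,\pi/2[$, let
\[
  L_g=\operatorname{span}\{a_0,\dots,a_m\},\qquad
  L_f=\operatorname{span}\big(\{a_0\}\cup
  \{\cos(\theta_l)a_l+\sin(\theta_l)b_l\mid1\le l\le m\}\big).
\]
Consider first the linear iteration in which $R_f$ and $R_g$ are replaced by the
reflections in $L_f$ and $L_g$. One step fixes $a_0$, and acts on the plane of
$a_l,b_l$ as $\cos\theta_l$ times the rotation by $-\theta_l$. Its iterates thus
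converge to $\sqrt{\mu_0}\,a_0$, and
\[
  s_k\coloneqq\ip{2P_{L_f}w^k-w^k}{e}
  =\mu_0+\sum_{l=1}^m\mu_l\cos^k(\theta_l)\cos((k+2)\theta_l).
\]
Moreover, $\ip{w^{k+1}}{e}=\ip{P_{L_f}w^k}{e}=\half(\ip{w^k}{e}+s_k)$. If all
$s_k$ are positive, the linear iteration therefore coincides with
\eqref{eq:dra}.

To achieve this, set $K_0=0$ and proceed for $l=1,\dots,m$ as follows. Choose
$\theta_l$ so small that $\cos^k(\theta_l)\cos((k+2)\theta_l)\ge3/4$ for all
$k\le K_{l-1}$. Then choose $K_l>K_{l-1}$ with
$\cos^{K_l}(\theta_l)\le\mu_0/5$. For $K_{l-1}\le k<K_l$, we obtain
\[
  s_k\ge\tfrac34\cdot2\mu_l-\mu_l-\tfrac15\mu_0
  \ge\tfrac14\mu_0-\tfrac15\mu_0>0,
\]
and for $k\ge K_m$ we have $s_k\ge\frac45\mu_0$. Hence
$\norm{w^k}\to(2/3)^{n/4}$. Together with Theorem~\ref{thm:norm}(ii), this shows
that the infimum of $\norm{w^\star}$ over $n$-dimensional problems satisfying
\eqref{eq:C} is $2^{-\Theta(n)}$. We have not determined the best constant in
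the exponent.

\subsection{A box constraint}\label{sec:ex:box}

Let $\cH=\R^2$, $C=\{(\frac13,\frac23)\}$, and $D=[-3,3]\times\{0\}$. This
problem is strongly infeasible. The cone $\widehat C$ is generated by $(1,2,3)$,
and $\widehat D$ by $(\pm3,0,1)$. Iteration \eqref{eq:dra} gives
\begin{align*}
  u^0&=\tfrac3{14}(1,2,3), & \tilde u^0&=\tfrac17(3,0,2), &
  w^1&=\tfrac3{14}(1,-2,3),\\
  u^1&=\tfrac9{98}(1,2,3), & \tilde u^1&=0, &
  w^2&=\tfrac6{49}(1,-5,3),
\end{align*}
and then $u^2=\tilde u^2=0$. The limit has $x^\star=0$, $\tau^\star=0$,
$\nu^\star=\frac6{49}(1,-5)$, and $\kappa^\star=\frac{18}{49}$, with
\[
  \pP(\nu^\star)=0<\pP(-\nu^\star).
\]
The problem meets every hypothesis of \cite[\S4.5.1]{Ban26} and
$\kappa^\star>0$, yet the limit is non-conclusive in the sense of that paper. It
is of reduction type, in agreement with Theorem~\ref{thm:main}. The formulation
in Corollary~\ref{cor:lift} returns an infeasibility certificate instead.

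\appendix
\section{Supporting Results}

\begin{lemma}\label{lem:split}
Let $S$ be spherical and suppose that $S(-a)=-Sa$. Then, for all $w\in\cE$,
\[
  \ip{Sw}{Sa}=\ip wa\qquad\text{and}\qquad S(w+a)=Sw+Sa.
\]
\end{lemma}

\begin{proof}
The first identity follows from \eqref{eq:sph} with $w'=a$ and with $w'=-a$. It
implies that $Sw+Sa$ has norm $\norm{w+a}$, as does $S(w+a)$. By \eqref{eq:sph},
the inner product of these two vectors is at least $\norm{w+a}^2$. They are
therefore equal.
\end{proof}

\begin{lemma}\label{lem:local}
Let $h\in\Gamma_0(\R^d)$ be PLQ, and let $\eta^\star=(\xi^\star,0,s^\star)$ with
$s^\star=\widetilde h(\xi^\star,0)<+\infty$. Then
$2\eta-\eta^\star\in\epi\widetilde h$ for every $\eta\in\epi\widetilde h$
sufficiently close to $\eta^\star$.
\end{lemma}

\begin{proof}
Write $\dom h$ as a finite union of nonempty polyhedra
$C_i=\{\xi\mid B_i\xi\le b_i\}$ on which
$h(\xi)=\half\xi^TP_i\xi+\ell_i(\xi,1)$, with $\ell_i$ linear and $P_i$
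symmetric. This polynomial is convex on $C_i$, and hence on the affine hull of
$C_i$. After composing it with the projection onto that hull, we may assume that
$P_i$ is positive semidefinite.

The cone $\epi\widetilde h$ is the closure of
$\{\tau(\xi,1,s)\mid\tau>0,\ (\xi,s)\in\epi h\}$ \cite[Thm.~8.2]{Roc70}, and the
same holds for each $h+\iota_{C_i}$. Since closure commutes with finite unions,
$\epi\widetilde h$ is the union of the closed sets
\[
  E_i=\big\{(\xi,\tau,s)\mid B_i\xi\le\tau b_i,\ \ \tau\ge0,\ \
  s\ge\ell_i(\xi,\tau),\ \ \xi^TP_i\xi\le2\tau(s-\ell_i(\xi,\tau))\big\}.
\]
If $\eta\in\epi\widetilde h$ is close enough to $\eta^\star$, it lies in some
$E_i$ that also contains $\eta^\star$. For this index, $P_i\xi^\star=0$.
Moreover $s^\star=\ell_i(\xi^\star,0)$, since otherwise $s^\star$ could be
decreased without leaving $\epi\widetilde h$.

Passing from $\eta$ to $2\eta-\eta^\star$ thus doubles $\tau$ and
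$s-\ell_i(\xi,\tau)$, and multiplies $\xi^TP_i\xi$ by four. The last three
constraints of $E_i$ are therefore preserved. The rows of $B_i\xi\le\tau b_i$
that are active at $\eta^\star$ are preserved by linearity, and the remaining
rows hold because $2\eta-\eta^\star$ is close to $\eta^\star$.
\end{proof}

\end{document}
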